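\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\Hs}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\wto}{\rightsquigarrow}

\title{The Central Limit Problem for Convex M-Estimators\\ in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

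\begin{document}
\maketitle

\begin{abstract}
In finite dimension, a convex M-estimator is asymptotically normal once the subgradients are square integrable and the population criterion has a nondegenerate second order expansion. We show that this theorem is false in Hilbert space, even for strongly convex problems whose population criterion is locally an exact quadratic, and we determine what replaces it. For locally strongly convex problems, every subsequential limit of the estimator in the weak topology is the image of the Gaussian score under the gradient of a deterministic convex potential. We identify exactly which potentials occur. We give a Lindeberg-type condition on a single observation that is necessary and sufficient for asymptotic normality. It is also equivalent to local asymptotic normality in the Mosco topology and to the classical limit of the likelihood ratio statistic. For a ridge penalty and an expected loss with compact Hessian, we compute the potential explicitly. No entropy condition and no smoothness of the individual losses is assumed.
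\end{abstract}

\section{Introduction}

We determine the limit laws of locally strongly convex M-estimators in a Hilbert space when the individual losses are only convex and Lipschitz. Under the usual conditions, the only limit in finite dimension is the normal law with the sandwich covariance. In infinite dimension there is a large family of other limits. We describe this family and find the exact condition that selects the normal law.

Let $\Hs$ be a real separable Hilbert space and let $Z,Z_1,Z_2,\dots$ be i.i.d.\ observations in a complete probability space. We study
\begin{equation}\label{eq:est}
\hat\theta_n=\arg\min_{\theta\in\Hs}F_n(\theta),\qquad
F_n(\theta)\triangleq\frac1n\sum_{i=1}^n\rho(\theta,Z_i)+\Psi(\theta),
\end{equation}
where
\begin{enumerate}
\item $\rho$ is jointly measurable, and $\rho(\cdot,z)$ and $\Psi$ are proper lower semi-continuous (l.s.c.) convex functions, so that $\Psi$ may encode a penalty, a constraint or both;
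\item the population criterion $F_0\triangleq\E\rho(\cdot,Z)+\Psi$ is minimized at $\theta_0$.
\end{enumerate}

In the unconstrained case with $\dim\Hs<\infty$, \citet{Hab} and \citet{Nie} proved that two conditions suffice for asymptotic normality. The subgradients of $\rho$ must be square integrable, and $F_0$ must have a second order expansion at $\theta_0$ with invertible Hessian $V$. Then $\sqrt n(\hat\theta_n-\theta_0)\wto V^{-1}W$, where $W$ is the Gaussian limit of the score. This is the convexity argument of \citet{Pol} and \citet{HP}; for constraints see \citet{Gey} and \citet{Bru}. Its attraction is that smoothness is required only of the expectation.

The infinite-dimensional results known to us ask more of the individual losses. They assume stochastic equicontinuity of the scores \citep[Theorem 3.3.1]{VW}, two derivatives \citep{Hable}, or a special form such as that of the geometric median \citep{Rom}. \citet{Tak} proposed to carry the convexity argument itself to Hilbert space by replacing uniform convergence with Mosco convergence. His proof of local asymptotic normality (LAN) uses mean square continuity of the subgradients along rays. This leaves open whether the conditions of Haberman and Niemiro suffice by themselves, and what happens if they do not.

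Without some convexity in the sample, $\hat\theta_n$ can be inconsistent in infinite dimension \citep{SSSS}. We therefore work mostly with $F_n$ strongly convex near $\theta_0$, which makes $\hat\theta_n$ $\sqrt n$-consistent in norm. The following example shows that the classical limit can still be wrong.

\begin{example*}[A non-Gaussian limit]
Fix $\lambda>0$ and a unit vector $e_0$. Let $\Psi=\frac\lambda2\|\cdot\|^2$ and
\[
\rho(\theta,Z)=\ip{\xi}{\theta}+\sup_{0<\alpha\le1}\Big(\alpha|\ip{e_0}{\theta}|-\frac{\alpha^2}2-\ip{v(\alpha,Z)}{\theta}\Big)_+ .
\]
Here $\xi$ is a centered Gaussian component of $Z$ with $\E\ip{e_0}{\xi}^2=1$, and the $v(\alpha,Z)\perp e_0$ are random unit vectors specified in Appendix \ref{app:ex}. They are spread so thinly that $\theta_0=0$ and
\[
F_0(\theta)=\tfrac\lambda2\|\theta\|^2+\tfrac12\ip{e_0}{\theta}^2+o(\|\theta\|^2).
\]
The classical formula predicts $\sqrt n\ip{e_0}{\hat\theta_n}\wto N/(1+\lambda)$ with $N$ standard normal. In fact $\sqrt n\ip{e_0}{\hat\theta_n}\wto X$, where
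\begin{equation}\label{eq:X}
\lambda X+X\min\{1,\lambda X^2/2\}=N.
\end{equation}
This law is not Gaussian. As $\lambda\downarrow0$, $|X|\to\infty$ in probability, while the predicted variance stays below one. The limiting coverage of the interval based on the population sandwich variance can thus be arbitrarily close to zero.
\end{example*}

The reason is that in infinite dimension each observation can have a direction of its own. A move of size $1/n$ in each of $n$ orthogonal directions has norm $n^{-1/2}$. No fixed linear functional detects it, but it can change the criterion by order $1/n$, which is the order that decides the limit law.

Our main results are as follows. They assume local strong convexity, a nondegenerate score and, from the second item on, a second order expansion of $F_0$.
\begin{enumerate}
\item Along subsequences, $\sqrt n(\hat\theta_n-\theta_0)$ converges in law in the weak topology to $\nabla\Phi(W)$, for a deterministic convex function $\Phi$ (Theorem \ref{thm:structure}). A normal limit forces generalized second order differentiability (Theorem \ref{thm:necessary}).
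\item The limit is normal if and only if a condition \eqref{eq:L} on one observation holds. The same condition is equivalent to Mosco LAN, to asymptotic linearity in norm, and to the classical limit of the likelihood ratio (Theorem \ref{thm:main}). In infinite dimension it cannot be read from $F_0$ near $\theta_0$ and the score (Proposition \ref{prop:quad}).
\item In infinite dimension, the potentials that occur are exactly the convex functions with Lipschitz gradient for which $\Phi(0)=0$ and $\Phi(w)-\frac12\ip{V^{-1}w}{w}$ is nonnegative and bounded (Theorem \ref{thm:class}).
\item For a ridge penalty and an expected loss with compact Hessian, $\Phi$ is obtained by replacing each loss by a Moreau envelope with parameter of order $1/n$ (Theorem \ref{thm:formula}).
\end{enumerate}
All of these results concern the $\sqrt n$ regime with a fixed $\Psi$. We do not treat ill-posed problems with a vanishing penalty.

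Several ideas come from elsewhere. The leave-one-out estimate in Lemma \ref{lem:self} is a stability bound of the kind used by \citet{BE}. Deterministic effective limits of random convex functionals are familiar in stochastic homogenization \citep{DM}. Leave-one-out arguments and expected Moreau envelopes describe regression with Gaussian designs when the dimension is proportional to $n$ \citep{EK,TAH}. Sample-dependent directions were used by \citet{SSSS} and \citet{Fel} to make empirical risk minimization fail without strong convexity. Lemma \ref{lem:ot} is the standard optimal transport argument \citep{KS,CM,Bre}.

Section 2 constructs the potential $\Phi$. Section 3 characterizes LAN, describes the non-Gaussian limits and treats the likelihood ratio statistic. The constructions are in the Appendix.

\subsection*{Notations}

We write $\wto$ for convergence in law and $\pto$ for convergence in probability. For elements of $\Hs$ both refer to the norm topology. Throughout, $\e=n^{-1/2}$ and $\G\gamma=\e\sum_{i\le n}(\gamma(Z_i)-\E\gamma(Z))$. The conjugate and subdifferential of $f$ are $f^*$ and $\partial f$. We call $f$ $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. Normal laws may be degenerate.

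\section{Mosco Convergence and Self-Averaging}

\begin{defn}[Mosco Convergence]
Let $f_n,f$ be proper l.s.c.\ convex functions on $\Hs$. We write $f_n\xrightarrow{M}f$ if

(M1) every $s$ is the strong limit of points $s_n$ with $\limsup f_n(s_n)\le f(s)$;

(M2) $\liminf f_n(s_n)\ge f(s)$ whenever $s_n\to s$ weakly.

\noindent For random $f_n$, convergence in probability means that every subsequence has a further subsequence along which this holds almost surely.
\end{defn}

We use the following form of Theorems 3.26 and 3.66 of \citet{Att}. Suppose that $f_n$ and $f$ are nonnegative and vanish at $0$. Then $f_n\xrightarrow{M}f$ if and only if $(I+\partial f_n)^{-1}x\to(I+\partial f)^{-1}x$ strongly for every $x$. This holds if and only if every point of the graph of $\partial f$ is a strong limit of points of the graphs of $\partial f_n$.

\begin{assumption}
For some $\delta>0$, each $\rho(\cdot,z)$ is finite and $L(z)$-Lipschitz on the ball $\|\theta-\theta_0\|\le\delta$, and $\E L(Z)^2<\infty$.
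\end{assumption}

We normalize $\rho(\theta_0,z)=0$, so that $F_0$ is well defined with values in $(-\infty,\infty]$. By the sum rule and Theorem 2.7.2 of \citet{Cla}, for $\|\theta-\theta_0\|<\delta$,
\begin{equation}\label{eq:inter}
\partial F_0(\theta)=\{\E\gamma(Z):\gamma\text{ measurable},\ \gamma(z)\in\partial\rho(\theta,z)\}+\partial\Psi(\theta).
\end{equation}
We can therefore fix a score $g(z)\in\partial\rho(\theta_0,z)$ with $-\E g\in\partial\Psi(\theta_0)$. Let $\Sigma$ be its covariance operator. Then
\[
W_n\triangleq-\G g\wto W\sim N(0,\Sigma).
\]
If $\Sigma$ is injective, the support of $W$ is $\Hs$. Define
\[
r(h,z)\triangleq\rho(\theta_0+h,z)-\ip{g(z)}{h},\qquad
\psi(h)\triangleq\Psi(\theta_0+h)-\Psi(\theta_0)+\ip{\E g}{h}.
\]
These functions are convex, nonnegative and zero at $h=0$, and $r(\cdot,z)$ is $2L(z)$-Lipschitz for $\|h\|\le\delta$. The local criterion splits as
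\[
n[F_n(\theta_0+\e t)-F_n(\theta_0)]=R_n(t)-\ip{W_n}{t},\qquad
R_n(t)\triangleq\sum_{i=1}^nr(\e t,Z_i)+n\psi(\e t).
\]
Its expectation is $Q_n(t)\triangleq\E R_n(t)=n[F_0(\theta_0+\e t)-F_0(\theta_0)]$.

\begin{assumption}
There are $\mu>0$ and events $\Omega_n$ with $\PP(\Omega_n)\to1$ on which $F_n$ is $\mu$-strongly convex on the ball $\|\theta-\theta_0\|\le\delta$.
\end{assumption}

On $\Omega_n$, the minimizer $T_n(w)$ of $R_n-\ip{w}{\cdot}$ over $\|t\|\le\delta\sqrt n$ is $\mu^{-1}$-Lipschitz in $w$, and $T_n(0)=0$. For $\|w\|<\mu\delta\sqrt n$ it is an interior point, hence the unique global minimizer. For $w$ and $w+v$ in this range, strong convexity gives
\begin{equation}\label{eq:smooth}
0\le R_n^*(w+v)-R_n^*(w)-\ip{T_n(w)}{v}\le\|v\|^2/(2\mu).
\end{equation}
In particular, with probability tending to one,
\[
\hat t_n\triangleq\sqrt n(\hat\theta_n-\theta_0)=T_n(W_n),\qquad
\Lambda_n\triangleq2n[F_n(\theta_0)-F_n(\hat\theta_n)]=2R_n^*(W_n).
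\]
The definition of $\hat\theta_n$ on the remaining event does not matter. By the law of large numbers, $F_0$ is also $\mu$-strongly convex on the ball. We write $\bar T_n(w)$ for the corresponding minimizer of $Q_n-\ip{w}{\cdot}$.

We will often use the following \emph{substitution rule}. Suppose that random maps tend to zero in probability at each point. Suppose also that on each ball they are, with probability tending to one, Lipschitz with a nonrandom constant. Then they tend to zero in probability uniformly on compact sets. Since $W_n$ is tight, their values at $W_n$ tend to zero in probability.

The next lemma takes the place of the convexity lemma. The conjugate $R_n^*$ is asymptotically deterministic, but in general it is only within a bounded distance of $Q_n^*$.

\begin{lem}[Self-Averaging]\label{lem:self}
Under Assumptions A and B, for each $w$ there is a bounded sequence of constants $c_n(w)$ such that
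\begin{enumerate}
\item $R_n^*(w)-c_n(w)\pto0$;
\item $0\le c_n(w)-Q_n^*(w)\le2\E L^2/\mu+o(1)$ for large $n$;
\item if $c_n(w)-Q_n^*(w)\to0$, then $T_n(w)-\bar T_n(w)\pto0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $K=\|w\|/\mu$, take $n$ large, and put
\[
M_n=\sup_{\|t\|\le K}\{\ip wt-R_n(t)\}\in[0,K\|w\|],\qquad c_n(w)=\E M_n.
\]
On $\Omega_n$ we have $M_n=R_n^*(w)$. Let $M_n+\Delta_i$ be the same supremum with the $i$th summand of $R_n$ omitted, and let $\ell_i=2\e L(Z_i)$. Always $0\le\Delta_i\le K\ell_i$. On $\Omega_n$, with $\tau=T_n(w)$,
\[
\Delta_i\le\sup_{\|t\|\le K}\Big\{r(\e t,Z_i)-\frac\mu2\|t-\tau\|^2\Big\}\le r(\e\tau,Z_i)+\frac{\ell_i^2}{2\mu}.
\]
Also $\sum_ir(\e\tau,Z_i)\le R_n(\tau)\le\ip w\tau\le K\|w\|$. Hence on $\Omega_n$,
\[
\sum_i\Delta_i^2\le K\max_i\ell_i\Big(K\|w\|+\frac1{2\mu}\sum_i\ell_i^2\Big).
\]
Since $\E L^2<\infty$, we have $\max_i\ell_i\pto0$, and $\sum_i\ell_i^2$ converges in $L^1$. Thus $\sum_i\Delta_i^2\pto0$. This sum is dominated by the uniformly integrable sequence $K^2\sum_i\ell_i^2$, so its mean tends to zero. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} gives $\operatorname{Var}M_n\le\sum_i\E\Delta_i^2\to0$. This proves the first statement.

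Now let $t_n=\bar T_n(w)$ and $X_n=M_n-\ip w{t_n}+R_n(t_n)\ge0$. Then $\E X_n=c_n(w)-Q_n^*(w)$. As $w\in\partial Q_n(t_n)$, \eqref{eq:inter} gives $\gamma_n(z)\in\partial r(\e t_n,z)$ with $w+\G\gamma_n\in\partial R_n(t_n)$. Here $\E\|\G\gamma_n\|^2\le4\E L^2$. Convexity gives $X_n\le2K\|\G\gamma_n\|$, so $\E[X_n1_{\Omega_n^c}]\to0$. On $\Omega_n$, strong convexity gives
\[
\frac\mu2\|T_n(w)-t_n\|^2\le X_n\le\frac{\|\G\gamma_n\|^2}{2\mu}.
\]
The other two statements follow on taking expectations.
\end{proof}

\begin{thm}[Limit Potentials]\label{thm:structure}
Under Assumptions A and B, every subsequence has a further subsequence along which $R_n^*(w)\pto\Phi(w)$ for all $w$. Here $\Phi$ is a nonrandom convex function with $\Phi\ge\Phi(0)=0$ and with $\mu^{-1}$-Lipschitz gradient. Along this subsequence,
\begin{equation}\label{eq:rep}
\ip{a}{\hat t_n-\nabla\Phi(W_n)}\pto0\quad(a\in\Hs),\qquad\Lambda_n-2\Phi(W_n)\pto0.
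\end{equation}
\end{thm}

We call any such $\Phi$ a \emph{limit potential}.

\begin{proof}
Choose the subsequence so that $c_n(w)$ converges for all $w$ in a countable dense set. On $\Omega_n$ and for large $n$, $R_n^*$ is $K/\mu$-Lipschitz on the ball of radius $K$. Hence $R_n^*(w)\pto\Phi(w)$ for all $w$, with $\Phi$ continuous, convex and $\Phi\ge\Phi(0)=0$. By \eqref{eq:smooth},
\[
\Phi(w+v)+\Phi(w-v)-2\Phi(w)\le\|v\|^2/\mu.
\]
So $\|\cdot\|^2/(2\mu)-\Phi$ is convex. It follows that $\Phi$ has a $\mu^{-1}$-Lipschitz gradient and satisfies \eqref{eq:smooth} with $\nabla\Phi$ in place of $T_n$ \citep[Theorem 18.15]{BC}.

By substitution, $(R_n^*-\Phi)(W_n+sa)\pto0$ for each $s\ge0$. The case $s=0$ is the claim on $\Lambda_n$. For $s>0$, the two versions of \eqref{eq:smooth} give
\[
|\ip a{T_n(W_n)-\nabla\Phi(W_n)}|\le s\|a\|^2/(2\mu)+o_P(1).
\]
Let $s\downarrow0$.
\end{proof}

\begin{lem}\label{lem:ot}
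Let $\Sigma$ be injective. A convex function $\Phi\ge\Phi(0)=0$ with Lipschitz gradient is determined by the law of $\nabla\Phi(W)$. This law is Gaussian if and only if $\Phi$ is a quadratic form.
\end{lem}

\begin{proof}
Let $X$ have the law of $W$ and let $Y$ have the law of $\nabla\Phi(W)$. By Young's inequality,
\[
\E\ip XY\le\E\Phi(X)+\E\Phi^*(Y)=\E\ip W{\nabla\Phi(W)}<\infty,
\]
with equality only if $Y=\nabla\Phi(X)$ a.s. If $\Phi_1$ and $\Phi_2$ give the same law, apply this in both directions to get $\nabla\Phi_1(W)=\nabla\Phi_2(W)$ a.s. Continuity and full support give $\Phi_1=\Phi_2$.

If $\nabla\Phi(W)$ is Gaussian, take $(X,Y)$ jointly Gaussian with the mean and covariance of $(W,\nabla\Phi(W))$. Equality holds above, so $(W,\nabla\Phi(W))$ is jointly Gaussian. Its support, the graph of $\nabla\Phi$, is then an affine subspace. Since $\nabla\Phi(0)=0$, the map $\nabla\Phi$ is linear. The converse is clear.
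\end{proof}

\section{Local Asymptotic Normality}

\subsection{Second Order Differentiability}

So far $F_0$ has not been assumed differentiable. We first show that a normal limit is possible only with a generalized Hessian, and that it then has the sandwich form. Mosco convergence of the second difference quotients $Q_n$ to a closed quadratic form is the generalized second order differentiability of \citet{BN} that is used by \citet{Tak}.

\begin{thm}\label{thm:necessary}
Assume A and B, and let $\Sigma$ be injective. Suppose that $\ip a{\hat t_n}$ converges in law to a normal law for every $a$. Then there is a bounded symmetric operator $S\ge0$ such that
\[
Q_n^*(w)\to\tfrac12\ip{Sw}w,\qquad\ip a{\hat t_n-SW_n}\pto0\qquad(w,a\in\Hs).
\]
If $\hat t_n$ is also tight in norm, then $Q_n\xrightarrow{M}(\frac12\ip{S\cdot}{\cdot})^*$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:structure} and Lemma \ref{lem:ot}, there is only one limit potential, and it has the form $\Phi=\frac12\ip{S\cdot}\cdot$. So $c_n\to\Phi$ pointwise, and \eqref{eq:rep} holds along the full sequence. For every integer $k\ge1$ we have $Q^*_{k^2n}(kw)=k^2Q_n^*(w)$. Lemma \ref{lem:self}, applied at $kw$, gives
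\[
\limsup_n|Q_n^*(w)-\Phi(w)|\le2\E L^2/(\mu k^2).
\]
Hence $Q_n^*\to\Phi$. The third part of that lemma and substitution now give $\hat t_n-\bar T_n(W_n)\pto0$.

If $\hat t_n$ is tight, then $\hat t_n-SW_n\pto0$, and so $(\bar T_n-S)(W_n)\pto0$. The maps $\bar T_n-S$ are nonrandom and equi-Lipschitz, and $W$ charges every ball. Therefore $\bar T_n(w)\to Sw$ for every $w$. Since $w\in\partial Q_n(\bar T_n(w))$, this is the graph convergence in Attouch's theorem.
\end{proof}

From now on we impose the classical form of this condition.

\begin{assumption}
There is a bounded symmetric operator $V$ such that
\[
F_0(\theta_0+h)-F_0(\theta_0)=Q(h)+o(\|h\|^2),\qquad Q(h)\triangleq\tfrac12\ip{Vh}h.
\]
\end{assumption}

Thus $Q_n\to Q$ uniformly on balls. We say that \emph{Mosco LAN} holds if $R_n\xrightarrow{M}Q$ in probability.

\begin{lem}\label{lem:basic}
Under Assumptions A and C, the following hold.
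\begin{enumerate}
\item $\partial r(0,Z)=\{0\}$ almost surely.
\item $R_n(t)\pto Q(t)$ for every $t$.
\item Mosco LAN holds if and only if for each $t$ there are $\eta_n\pto0$ with
\begin{equation}\label{eq:S}
R_n(s)\ge Q(t)+\ip{Vt}{s-t}-\eta_n(1+\|s\|)\qquad\text{for all }s\in\Hs.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
For each $h$, the nonnegative directional derivative $\lim_{s\downarrow0}r(sh,Z)/s$ has mean zero. Almost surely it vanishes on a countable dense set of directions, and hence everywhere. This proves the first statement. The second follows from the bound, valid for every $\eta>0$ and large $n$,
\[
\operatorname{Var}R_n(t)\le n\E r(\e t,Z)^2\le2\eta\|t\|Q_n(t)+4\|t\|^2\E[L^21_{L>\eta\sqrt n}].
\]

Suppose \eqref{eq:S} holds. From any subsequence, extract one along which $R_n(t)\to Q(t)$ and $\eta_n\to0$ a.s., for all $t$ in a countable dense set. Then (M1) follows by a diagonal argument. If $s_n\to s$ weakly, then $\liminf R_n(s_n)\ge Q(t)+\ip{Vt}{s-t}$, and letting $t\to s$ gives (M2).

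Conversely, put $t_n=(I+\partial R_n)^{-1}(t+Vt)$ and $p_n=t+Vt-t_n\in\partial R_n(t_n)$. Whenever $R_n\xrightarrow{M}Q$ along a subsequence, we have $t_n\to t$, $p_n\to Vt$ and $\liminf R_n(t_n)\ge Q(t)$. The inequality $R_n(s)\ge R_n(t_n)+\ip{p_n}{s-t_n}$ then gives \eqref{eq:S}.
\end{proof}

So the pointwise LAN expansion always holds, and only (M2) is in question. If Assumption B also holds, then $V\ge\mu I$. Uniform convergence on balls gives $Q_n^*(w)\to Q^*(w)=\frac12\ip{V^{-1}w}w$ and $\bar T_n(w)\to V^{-1}w$. By Lemma \ref{lem:self}, every limit potential satisfies
\begin{equation}\label{eq:gap}
Q^*\le\Phi\le Q^*+2\E L^2/\mu.
\end{equation}

\subsection{LAN}

We measure how much one loss can gain from a move of order $1/n$ that is tailored to it. For $\lambda>0$ and $\e\|t\|<\delta$, define
\[
D_n^\lambda(t,z)\triangleq\max_{u\in\Hs}\Big\{n\Big[r\Big(\frac t{\sqrt n},z\Big)-r\Big(\frac t{\sqrt n}+\frac un,z\Big)\Big]-\frac\lambda2\|u\|^2\Big\}.
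\]
Our Lindeberg-type condition is
\begin{equation}\label{eq:L}
\E D_n^1(t,Z)\to0\qquad\text{for every }t\in\Hs.\tag{L}
\end{equation}
The maximizer $u=u_n^\lambda(t,z)$ is unique and measurable, and $-\lambda u\in\partial r(\e t+\e^2u,z)$. The subgradient inequalities at $\e t+\e^2u$ and at $\e t$ give
\begin{equation}\label{eq:u}
\lambda\|u\|^2\le n[r(\e t,z)-r(\e t+\e^2u,z)]\le2L(z)\|u\|.
\end{equation}
Thus $\|u\|\le2L/\lambda$ and $\frac\lambda2\|u\|^2\le D_n^\lambda\le2L\|u\|$. In particular, \eqref{eq:L} holds if and only if $\E\|u_n^1(t,Z)\|^2\to0$ for every $t$.

\begin{rem*}
We have $D_n^1(t,z)\le\frac12\|\gamma\|^2$ for any $\gamma\in\partial r(\e t,z)$. Hence \eqref{eq:L} follows from the continuity along rays used by \citet{Tak}. By the first part of Lemma \ref{lem:basic}, Assumptions A and C imply that, almost surely, subgradients of $r(\cdot,Z)$ at points tending to $0$ tend to $0$ \emph{weakly}. So \eqref{eq:L} is automatic in finite dimension. It is also automatic when each loss depends on finitely many continuous linear functionals, as in $L_1$ regression.
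\end{rem*}

\begin{thm}[Necessary and Sufficient Condition]\label{thm:main}
Under Assumptions A and C, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:L} holds.
\item[(b)] Mosco LAN holds.
\end{enumerate}
If Assumption B also holds and $\Sigma$ is injective, they are equivalent to each of the following.
\begin{enumerate}
\item[(c)] $\|\sqrt n(\hat\theta_n-\theta_0)-V^{-1}W_n\|\pto0$.
\item[(d)] For every $a\in\Hs$, $\sqrt n\ip a{\hat\theta_n-\theta_0}$ converges in law to some normal law.
\item[(e)] $\Lambda_n\wto\ip{V^{-1}W}W$.
\end{enumerate}
\end{thm}

To prove necessity, we must realize all $n$ individual gains at a single parameter value. The next lemma does this.

\begin{lem}\label{lem:test}
Assume A, and suppose that $\E r(h,Z)=q(h)+o(\|h\|^2)$ for a continuous quadratic form $q$. Let $t_n,s_n$ be bounded and nonrandom, let $u_n(z)$ be measurable with $\|u_n\|\le CL$, and let $0<\kappa<1$. Put
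\[
\tau_n=\kappa(t_n+\G u_n)+(1-\kappa)s_n.
\]
Then there are events $E_n$ with $\PP(E_n)\to1$ such that
\begin{align*}
\E\Big[1_{E_n}\sum_ir(\e\tau_n,Z_i)\Big]\le{}&\kappa n\,\E r(\e t_n+\e^2u_n(Z),Z)+(1-\kappa)q(s_n)\\
&+\frac{\kappa^2}{1-\kappa}\E q(u_n(Z))+o(1).
\end{align*}
\end{lem}

\begin{proof}
The vector $\sigma_i=s_n+\frac\kappa{1-\kappa}(\G u_n-\e u_n(Z_i))$ is independent of $Z_i$, and
\[
\e\tau_n=\kappa(\e t_n+\e^2u_n(Z_i))+(1-\kappa)\e\sigma_i.
\]
By convexity of $r(\cdot,Z_i)$, it remains to bound $\sum_ir(\e\sigma_i,Z_i)$. Choose $K_n\to\infty$ so slowly that $n\E r(\e t,Z)-q(t)\to0$ uniformly for $\|t\|\le K_n$. Let $E_n=\{\max_i\|\sigma_i\|\le K_n\}$. Then $\PP(E_n)\to1$, because $\G u_n=O_P(1)$ and $\e\max_iL(Z_i)\pto0$. By nonnegativity and independence,
\[
\E\Big[1_{E_n}\sum_ir(\e\sigma_i,Z_i)\Big]\le n\E[1_{\|\sigma_1\|\le K_n}r(\e\sigma_1,Z_1)]\le\E q(\sigma_1)+o(1).
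\]
Finally, $\E\sigma_1=s_n+O(\e)$, and $\sigma_1-\E\sigma_1$ is a sum of independent centered vectors. Hence $\E q(\sigma_1)\le q(s_n)+(\frac\kappa{1-\kappa})^2\E q(u_n(Z))+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Near $0$ we have $0\le\psi(h)\le C\|h\|^2$, so $\psi$ is $O(\eta)$-Lipschitz on the ball of radius $\eta$. Replacing $(r,\psi)$ by $(r+\psi,0)$ leaves $R_n$ unchanged and preserves the Lipschitz bound, with a smaller $\delta$ and a larger $L$. It changes $D_n^1(t,z)$ by $o(1)$ for each $z$, since the maximizers are bounded. By dominated convergence it does not affect \eqref{eq:L}. We may thus take $\psi=0$. Fix $t$, and write $u_n=u_n^1(t,\cdot)$ and $D_n=D_n^1(t,\cdot)$.

\emph{(a) implies (b).} The subgradient inequality at $\e t+\e^2u_n(z)$ gives, for all $s$,
\[
r(\e s,z)\ge r(\e t,z)-\e^2D_n(z)-\e\ip{u_n(z)}{s-t}.
\]
Sum over the sample and put $v_n=-\sqrt n\,\E u_n$. This gives
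\begin{equation}\label{eq:minor}
R_n(s)\ge R_n(t)-\frac1n\sum_iD_n(Z_i)+\ip{v_n-\G u_n}{s-t}.
\end{equation}
Take expectations, let $s$ range over $\|s-t\|=\eta$, and use the uniform convergence of $Q_n$ on balls. We get $\eta\|v_n-Vt\|\le\eta^2\|V\|/2+o(1)$ for every $\eta>0$, so $v_n\to Vt$. Moreover $\E\|\G u_n\|^2\le\E\|u_n\|^2\to0$ and $R_n(t)\pto Q(t)$. Thus \eqref{eq:minor} implies \eqref{eq:S}.

\emph{(b) implies (a).} Let $m_n=\E\|u_n\|^2$. Apply Lemma \ref{lem:test} with $t_n=s_n=t$, so that $\tau_n=t+\kappa\G u_n$. By \eqref{eq:u},
\[
\E[1_{E_n}R_n(\tau_n)]\le Q(t)-\Big(\kappa-\frac{\kappa^2\|V\|}{2(1-\kappa)}\Big)m_n+o(1).
\]
By \eqref{eq:S}, we can shrink $E_n$, keeping $\PP(E_n)\to1$, so that on $E_n$
\[
R_n(\tau_n)\ge Q(t)+\kappa\ip{Vt}{\G u_n}-o(1)
\]
with a nonrandom $o(1)$. The upper bound persists since $R_n\ge0$. As $\G u_n$ is centered and bounded in $L^2$, we obtain $\E[1_{E_n}R_n(\tau_n)]\ge Q(t)-o(1)$. For small $\kappa$, the two bounds force $m_n\to0$.

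For the remaining equivalences, consider the statement
\begin{center}
(P)\quad $Q^*$ is the only limit potential.
\end{center}
On $\Omega_n$, the supremum defining $R_n^*(Vt)$ is attained in a fixed ball. So \eqref{eq:S} gives $R_n^*(Vt)\le Q^*(Vt)+o_P(1)$, and (P) follows from \eqref{eq:gap}. Conversely, (P) and the inequality $R_n(s)\ge\ip{Vt}s-R_n^*(Vt)$ give \eqref{eq:S}. Thus (b) is equivalent to (P).

Under (P), Lemma \ref{lem:self} gives $T_n(w)\pto V^{-1}w$, and substitution gives (c). Clearly (c) implies (d). Under (d), every limit potential is a quadratic form by Lemma \ref{lem:ot}. By \eqref{eq:gap}, $\Phi-Q^*$ is then a quadratic form that is bounded on $\Hs$, so it vanishes and (P) holds.

Finally, (P) implies (e) by \eqref{eq:rep}. Under (e), the variables $\Phi(W)\ge Q^*(W)$ have the same law, so they are equal a.s. Continuity and full support give (P).
\end{proof}

More smoothness of the population criterion cannot replace \eqref{eq:L}.

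\begin{prop}\label{prop:quad}
Let $\dim\Hs=\infty$. There is a problem that satisfies Assumptions A--C, has a Gaussian score with injective covariance, and has $F_0(\theta)=c\|\theta\|^2$ for $\|\theta\|\le1$, but for which (a)--(e) all fail.
\end{prop}

\begin{proof}
See Appendix \ref{app:quad}.
\end{proof}

The same score and the same $F_0$ on the unit ball arise when $\hat\theta_n$ is a multiple of a Gaussian sample mean.

\subsection{Non-Gaussian Limits}

For ridge-penalized problems, the gain $D_n^\lambda$ can be the exact correction to the population criterion. Put
\[
\tilde Q_n(t)\triangleq\frac\lambda2\|t\|^2+\E\min_u\Big\{n\,r(\e t+\e^2u,Z)+\frac\lambda2\|u\|^2\Big\}.
\]
If $\Psi=\frac\lambda2\|\cdot\|^2$, then $\psi=\frac\lambda2\|\cdot\|^2$, and $\tilde Q_n(t)=Q_n(t)-\E D_n^\lambda(t,Z)$ for $\e\|t\|<\delta$.

\begin{thm}[Formula for the Potential]\label{thm:formula}
Let $\Psi=\frac\lambda2\|\cdot\|^2$ with $\lambda>0$. Assume A and C, and let $V-\lambda I$ be compact. Then $R_n^*(w)-\tilde Q_n^*(w)\pto0$ for every $w$, and
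\[
\ip a{\hat t_n-\nabla\tilde Q_n^*(W_n)}\pto0\quad(a\in\Hs),\qquad\Lambda_n-2\tilde Q_n^*(W_n)\pto0.
\]
\end{thm}

\begin{proof}
Assumption B holds surely with $\mu=\lambda$, so $c_n(w)=\E R_n^*(w)$ for large $n$. We show that $c_n(w)-\tilde Q_n^*(w)\to0$. Since $\tilde Q_n$ is $\lambda$-strongly convex and minimal at $0$, the last two claims then follow as in the proof of Theorem \ref{thm:structure}.

Let $\tau=T_n(w)$ and $m=\E\tau$. By symmetry, $\E[\tau\mid Z_i]=m+\e u(Z_i)$ for a centered function $u$. Orthogonality gives $\E\|\tau\|^2\ge\|m\|^2+\E\|u(Z)\|^2$. Jensen's inequality given $Z_i$ yields $\E r(\e\tau,Z_i)\ge\E r(\e m+\e^2u(Z),Z)$. Hence
\[
-c_n(w)=\E[R_n(\tau)-\ip w\tau]\ge\tilde Q_n(m)-\ip wm\ge-\tilde Q_n^*(w).
\]

For the reverse inequality, apply Lemma \ref{lem:test} with $q=\frac12\ip{(V-\lambda I)\cdot}\cdot$ and
\[
t_n=\nabla\tilde Q_n^*(w),\qquad s_n=0,\qquad u_n=u_n^\lambda(t_n,\cdot).
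\]
The vectors $-\lambda u_n(Z)$ are bounded subgradients of $r(\cdot,Z)$ at points tending to $0$. By Lemma \ref{lem:basic}, they tend weakly to $0$ a.s. Compactness and dominated convergence give $\E q(u_n(Z))\to0$. Also $\E\tau_n=\kappa t_n$ and $\E\|\tau_n\|^2\le\kappa^2(\|t_n\|^2+\E\|u_n\|^2)$. Since $R_n^*\ge0$, we obtain
\[
-c_n(w)\le\E\big[1_{E_n}(R_n(\tau_n)-\ip w{\tau_n})\big]\le\kappa[\tilde Q_n(t_n)-\ip w{t_n}]+o(1).
\]
The right side is $-\kappa\tilde Q_n^*(w)+o(1)$, and $\tilde Q_n^*(w)$ is bounded. Let $\kappa\uparrow1$.
\end{proof}

\begin{example*}[continued]
Here $V-\lambda I$ has rank one. Let
\begin{equation}\label{eq:phi}
\phi(x)=\min_{b\ge0}\Big\{(x-b)_++\frac\lambda2b^2\Big\},\qquad
\tilde Q(t)=\frac\lambda2\|t\|^2+\phi\Big(\frac{\ip{e_0}t^2}2\Big).
\end{equation}
Appendix \ref{app:ex} shows that $\tilde Q_n^*\to\tilde Q^*$ pointwise. So $\tilde Q^*$ is the only limit potential. Since $\phi'(x)=\min\{1,\lambda x\}$ for $x\ge0$, the $e_0$-coordinate of the equation $\nabla\tilde Q(t)=W$ is \eqref{eq:X}.
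\end{example*}

We now show that Theorem \ref{thm:structure} and \eqref{eq:gap} contain all the restrictions on a limit potential. The result is analogous to Khinchin's description of the subsequential limits of i.i.d.\ sums.

\begin{thm}[Classification]\label{thm:class}
Let $\dim\Hs=\infty$. Let $V$ be bounded, symmetric, positive and boundedly invertible, and let $\Sigma$ be an injective trace class covariance operator. For $\Phi:\Hs\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item $\Phi$ is a limit potential of some problem \eqref{eq:est} that satisfies Assumptions A--C with Hessian $V$ and score covariance $\Sigma$.
\item $\Phi$ is convex with Lipschitz gradient, $\Phi(0)=0$, and $\Phi(w)-\frac12\ip{V^{-1}w}w$ is nonnegative and bounded.
\end{enumerate}
Distinct such functions give distinct limit laws $\nabla\Phi(W)$, and exactly one of these laws is Gaussian.
\end{thm}

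\begin{proof}
The first statement implies the second by Theorem \ref{thm:structure} and \eqref{eq:gap}. The converse is proved in Appendix \ref{app:class}. The last sentence follows from Lemma \ref{lem:ot}.
\end{proof}

\subsection{Likelihood Ratio Test Statistic}

\begin{cor}
Assume A--C and let $\Sigma$ be injective.
\begin{enumerate}
\item Suppose that \eqref{eq:L} holds. Let $\Theta_0\ni\theta_0$ be closed and convex, and let $\mathcal K$ be the closure of $\bigcup_n\sqrt n(\Theta_0-\theta_0)$. Then
\[
2n\Big[\inf_{\Theta_0}F_n-\inf_{\Hs}F_n\Big]\wto\inf_{t\in\mathcal K}\|V^{-1/2}W-V^{1/2}t\|^2.
\]
\item Suppose that \eqref{eq:L} fails. Then, along a subsequence, $\Lambda_n$ has a limit law that is strictly stochastically larger than that of $\ip{V^{-1}W}W$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $M_n^0(w)$ be the supremum of $\ip w\cdot-R_n$ over $\sqrt n(\Theta_0-\theta_0)$. On $\Omega_n$ and for large $n$, it is attained in $\|t\|\le\|w\|/\mu$. Let $M^0(w)$ be the supremum of $\ip w\cdot-Q$ over $\mathcal K$, attained at $t_*$.

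The sets $\sqrt n(\Theta_0-\theta_0)$ increase with $n$, so pointwise convergence of $R_n$ gives $M_n^0(w)\ge M^0(w)-o_P(1)$. The reverse inequality follows from \eqref{eq:S} at $t_*$, since $\ip{w-Vt_*}{s-t_*}\le0$ for $s\in\mathcal K$. By substitution, the statistic equals $2[Q^*(W_n)-M^0(W_n)]+o_P(1)$. Completing the square proves the first claim.

If \eqref{eq:L} fails, so does (P). The second claim then follows from \eqref{eq:rep}, \eqref{eq:gap} and the full support of $W$.
\end{proof}

\appendix
\section{Appendix}

In all the constructions, $\{e_{k,j}:k\ge1,\ 1\le j\le N_k\}$ is an orthonormal family. We call $k$ the level and write $\theta_{k,j}=\ip{e_{k,j}}\theta$. An observation consists of $\xi\sim N(0,\Sigma)$, with $\Sigma$ injective, and indices $j_k$ uniform on $\{1,\dots,N_k\}$, all independent. The loss is $\rho(\theta,z)=\ip\xi\theta+r(\theta,z)$ with $r\ge r(0,z)=0$. In each case $\theta_0=0$ and $g=\xi$.

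\subsection{A Family of Losses}

Let $q$ be a quadratic form with $0\le q\le\frac12\|\cdot\|^2$, and put $|\theta|_0=\sqrt{2q(\theta)}$. Let $B$ be convex with $0\le B\le q$, and let $M>0$. Let $\omega_k:(0,1]\to[0,1]$ be left-continuous functions with $\sum_k\omega_k^2=1$, of which at most two are nonzero at any point. Suppose that $\omega_k(\alpha)=0$ for $\alpha<\underline a_k$, where $\underline a_k>0$, and take $N_k\ge\underline a_k^{-6}$. Define $v(\alpha,z)=\sum_k\omega_k(\alpha)e_{k,j_k}$ and
\begin{equation}\label{eq:family}
r(\theta,z)=\max\Big\{B(\theta),\ \sup_{0<\alpha\le1}\Big[\alpha|\theta|_0-\frac{\alpha^2}2-M\ip{v(\alpha,z)}\theta\Big]\Big\}.
\end{equation}
This function is convex, nonnegative, zero at $0$, and Lipschitz on the unit ball uniformly in $z$. It is measurable because the supremum may be restricted to rational $\alpha$.

\begin{lem}\label{lem:family}
For the loss \eqref{eq:family}, $\E r(\theta,Z)=q(\theta)+o(\|\theta\|^2)$.
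\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:meanv}
\|\E v(\alpha,Z)\|^2=\sum_k\omega_k(\alpha)^2/N_k\le\alpha^6.
\end{equation}
For $\|\theta\|\le1$, the choice $\alpha=|\theta|_0$ gives $\E r(\theta,Z)\ge q(\theta)-M\|\theta\|^4$. This bound is trivial if $|\theta|_0=0$.

For $0<\eta<1$, we have $\alpha|\theta|_0-\alpha^2/2\le q(\theta)/(1-\eta)-\eta\alpha^2/2$. Therefore
\[
r(\theta,z)\le\frac{q(\theta)}{1-\eta}+\sum_k\Big(M|\theta_{k,j_k}|-\frac{\eta\underline a_k^2}4\Big)_+.
\]
Only levels with $\underline a_k^2<4M\|\theta\|/\eta$ contribute. Since $(x-y)_+\le x^2/(4y)$ for $y>0$, the $k$th term has mean at most $M^2\eta^{-1}\underline a_k^4\sum_j\theta_{k,j}^2$. So the sum has mean at most $16M^4\eta^{-3}\|\theta\|^4$. Take $\eta=\|\theta\|^{1/2}$.
\end{proof}

\subsection{Proof of the Claims in the Example}\label{app:ex}

Let $e_0$ and the $e_{k,j}$ form an orthonormal basis. In \eqref{eq:family}, take $|\theta|_0=|\ip{e_0}\theta|$, $B=0$ and $M=1$. With $x(\alpha)=1+\log\log(e/\alpha)$, put
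\[
\omega_k(\alpha)=\cos\big(\tfrac\pi2(x(\alpha)-k)\big)\,1_{|x(\alpha)-k|<1},\qquad x(\underline a_k)=k+1.
\]
Lemma \ref{lem:family} gives the stated expansion of $F_0$. All inner products $\ip{v(\alpha,z)}{v(\alpha',z)}$ are nonnegative. Moreover $\|v(\e\beta,z)-v(\e,z)\|\to0$, uniformly in $z$ and in $\beta$ in compact subsets of $(0,\infty)$.

Write $s=\ip{e_0}t$. We first bound $\tilde Q_n$ from below, for $t$ in a fixed ball. The minimizing $u$ in its definition is uniformly bounded, because $r$ is $2$-Lipschitz. If $s\ne0$, the choice $\alpha=\e|s|$ gives
\[
n\,r(\e t+\e^2u,z)\ge\big(s^2/2-\sqrt n\ip{v(\e|s|,z)}t-\|u\|\big)_+-O(\e).
\]
The function $\phi$ in \eqref{eq:phi} is convex and Lipschitz. Jensen's inequality and \eqref{eq:meanv} give $\tilde Q_n(t)\ge\tilde Q(t)-o(1)$, uniformly on the ball. For $s=0$ this is trivial.

For the upper bound, let $t$ have finitely many nonzero coordinates, and take $u=b\,v(\e,z)$ with $b\ge0$. Writing $\alpha=\e\beta$, we see that $n\,r(\e t+\e^2u,z)$ is the supremum over $0<\beta\le\sqrt n$ of
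\[
\big(\beta|s|-\beta^2/2-\sqrt n\ip{v(\e\beta,z)}t-b\ip{v(\e\beta,z)}{v(\e,z)}\big)_+.
\]
If $\ip{v(\e\beta,z)}t\neq0$, then $\beta\ge c\sqrt n$ with $c=c(t)>0$, and the expression vanishes for large $n$. Otherwise, fix $\eta>0$. The expression is at most $\eta|s|$ if $\beta\notin[\eta,2|s|]$, and at most $(s^2/2-b)_++o(1)$ if $\beta\in[\eta,2|s|]$. Hence $\limsup\tilde Q_n(t)\le\tilde Q(t)$ on a dense set.

The supremum defining $\tilde Q_n^*(w)$ is attained in a fixed ball, and $\tilde Q$ is continuous. The two bounds therefore give $\tilde Q_n^*(w)\to\tilde Q^*(w)$.\qed

\subsection{Proof of Theorem \ref{thm:class}}\label{app:class}

It suffices to treat $V=I$. For general $V$, construct $r$ and $\Psi$ for the function $\Phi(V^{1/2}\cdot)$ and compose both with $V^{1/2}$.

\emph{Step 1: a convex function adapted to $\Phi$.} Let $\nabla\Phi$ be $\mu^{-1}$-Lipschitz, with $0<\mu\le1$. Then $\Phi^*$ is $\mu$-strongly convex, $\Phi^*\ge\frac\mu2\|\cdot\|^2$, and
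\[
d\triangleq\tfrac12\|\cdot\|^2-\Phi^*
\]
takes values in some interval $[0,C]$, with $d(0)=0$. For each $t$ there is $p$ such that
\begin{equation}\label{eq:semi}
d(t+h)\le d(t)+\ip ph+\frac{1-\mu}2\|h\|^2\qquad(h\in\Hs),
\end{equation}
and we may take $p=0$ at $t=0$. The choice $h=-p$ shows that $\|p\|^2\le2C$. Subdividing segments, we see that $d$ is $\sqrt{2C}$-Lipschitz.

Put $\lambda=\mu/2$ and $q=\frac{1-\lambda}2\|\cdot\|^2$. For $M^2\ge4C$, let
\[
\zeta(x)=M^2\big(1-\sqrt{1-2x/M^2}\big),\qquad d_1=\zeta\circ d.
\]
Then $0\le d_1\le M^2$ and $d_1-d_1^2/(2M^2)=d$. Consequently
\begin{equation}\label{eq:scalar}
\min_{\beta\in\mathbb R}\big[\beta^2/2-\min\{d_1(t),M\beta\}\big]=-d(t),
\end{equation}
with the minimum at $\beta=d_1(t)/M$.

On $[0,C]$, $\zeta'\to1$ and $\zeta''\to0$ uniformly as $M\to\infty$. Fix $M$ so large that $(1-\mu)\sup\zeta'+2C\sup\zeta''\le1-\lambda$. Taylor's formula, \eqref{eq:semi} and the Lipschitz bound give
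\[
d_1(t+h)\le d_1(t)+\zeta'(d(t))\ip ph+q(h).
\]
Thus $q-d_1$ has a subgradient at every point, so it is convex. Taking $t=0$ shows that $0\le q-d_1\le q$.

\emph{Step 2: the loss.} Let
\[
a_k=(k!)^{-2},\qquad\e_k=(k!\,(k+1)!)^{-1},\qquad n_k=\e_k^{-2},\qquad N_k=a_{k+1}^{-6}.
\]
Then $a_{k+1}/\e_k\to0$, $\e_k/a_k\to0$ and $N_k\ge n_k^3$. Let the $e_{k,j}$ form an orthonormal basis, and let $P_k$ be the projection onto the levels below $k$. The function
\[
b_k(\theta)=q(\theta)-\e_k^2d_1(P_k\theta/\e_k)=\e_k^2(q-d_1)(P_k\theta/\e_k)+q(\theta-P_k\theta)
\]
is convex, and $0\le b_k\le q$. Define
\[
B(\theta)=\sup_{l\ge1}\ \sup_{a_{l+1}\le\|p\|\le a_l}\big(\ip p\theta-b_l^*(p)\big)_+.
\]
Then $B$ is convex and $0\le B\le q$. We claim that
\begin{equation}\label{eq:B}
|B(\theta)-b_k(\theta)|\le a_{k+1}\|\theta\|\qquad\text{for }\|\theta\|\le a_k/2.
\end{equation}
Since $b_l^*(p)\ge\|p\|^2/2$, the terms with $l<k$ vanish and those with $l>k$ are at most $a_{k+1}\|\theta\|$. Those with $l=k$ are at most $b_k(\theta)$. For the lower bound, take $p\in\partial b_k(\theta)$. From $0\le b_k\le q$ we get $\|p\|\le2\|\theta\|\le a_k$. If $\|p\|\ge a_{k+1}$, then $B(\theta)\ge b_k(\theta)$. Otherwise $b_k(\theta)\le\ip p\theta\le a_{k+1}\|\theta\|$. This proves \eqref{eq:B}.

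Take the loss \eqref{eq:family} with these $q,B,M$ and with $\omega_k=1_{(a_{k+1},a_k]}$, $\underline a_k=a_{k+1}$. Take $\Psi=\frac\lambda2\|\cdot\|^2$. Assumptions A and B hold, and Lemma \ref{lem:family} gives Assumption C with $V=I$.

\emph{Step 3: the limit along $n=n_k$.} Let $J_i$ be the level-$k$ index of $Z_i$. With probability at least $1-n^2/N_k\to1$, the indices $J_1,\dots,J_n$ are distinct. We work on this event. Fix $w$ with finitely many nonzero coordinates, so that $P_kw=w$ for large $k$.

For $t$ in a fixed ball and large $k$, choose $\alpha\in(a_{k+1},a_k]$ within $2a_{k+1}$ of $\e_k|t|_0$. Then \eqref{eq:family} and \eqref{eq:B} give, uniformly on the ball,
\[
R_n(t)\ge\tfrac12\|t\|^2-\frac1n\sum_i\min\{d_1(P_kt),M\sqrt n\,t_{k,J_i}\}-o(1).
\]
Since $\|t\|^2\ge\|P_kt\|^2+\sum_it_{k,J_i}^2$, \eqref{eq:scalar} yields $R_n(t)\ge\Phi^*(P_kt)-o(1)$. The supremum defining $R_n^*(w)$ is attained in a fixed ball. Hence $R_n^*(w)\le\Phi(w)+o(1)$.

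Conversely, fix $t$ with finitely many nonzero coordinates. Put $\beta=d_1(t)/M$ and $\tau=t+\beta\e_k\sum_ie_{k,J_i}$. For large $k$, we have $P_k\tau=t$ and $\|\tau\|^2=\|t\|^2+\beta^2$. By \eqref{eq:B}, $nB(\e_k\tau)=q(\tau)-d_1(t)+o(1)$. Now consider $n$ times the bracket in \eqref{eq:family}, at $\theta=\e_k\tau$ and $z=Z_i$, for $\alpha\in(a_{l+1},a_l]$.
\begin{itemize}
\item If $l=k$, it is at most $q(\tau)-M\beta=q(\tau)-d_1(t)$.
\item If $l>k$, it is at most $\|\tau\|a_{k+1}/\e_k=o(1)$.
\item If $l<k$ and $t$ vanishes on level $l$, it is nonpositive, because $\alpha>a_k\ge2\e_k\|\tau\|$.
\item On the finitely many remaining levels, $\alpha$ is bounded away from zero, so it is negative for large $k$.
\end{itemize}
As $q(\tau)-d_1(t)\ge0$, we conclude that
\[
R_n(\tau)\le\tfrac12\|t\|^2+\tfrac12\beta^2-d_1(t)+o(1)=\Phi^*(t)+o(1).
\]
Thus $R_n^*(w)\ge\ip wt-\Phi^*(t)-o(1)$. Since $\Phi^*$ is continuous, $R_{n_k}^*(w)\pto\Phi(w)$ for a dense set of $w$. The Lipschitz bound on $R_n^*$ extends this to all $w$.\qed

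\subsection{Proof of Proposition \ref{prop:quad}}\label{app:quad}

Let $\e_k=2^{-k}$ and $N_k=\e_k^{-6}$, and let $e_0$ be a unit vector orthogonal to all $e_{k,j}$. Add to the observation independent variables $U_k$ with a common smooth density $\varphi$ supported in $[1,2]$. With $s=\ip{e_0}\theta$, put
\[
x_k=\e_ks-\theta_{k,j_k},\qquad r(\theta,z)=\sup_{k\ge1}(x_k-\e_k^2U_k)_+.
\]
This loss is convex and $2$-Lipschitz. We first bound the curvature of its mean.

The function $G(x)=\E\max_{k\le m}(x_k-\e_k^2U_k)_+$ on $\mathbb R^m$ is smooth, and
\[
\partial_kG(x)=\PP\Big(x_k-\e_k^2U_k>\max_{l\ne k}(x_l-\e_l^2U_l)_+\Big).
\]
This probability is nonincreasing in $x_l$ for $l\ne k$, and nondecreasing when all coordinates are raised equally. So the Hessian $H$ of $G$ is diagonally dominant, and $H\le2\operatorname{diag}(H_{kk})$. Also $H_{kk}\le\|\varphi\|_\infty\e_k^{-2}$. For $k\ge2$, we have $H_{kk}=0$ unless
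\[
x_k\ge\e_k^2\qquad\text{and}\qquad x_k\ge x_{k-1}-2\e_{k-1}^2.
\]
If $|\theta_{l,j_l}|\le\e_l^2/2$ for $l=k-1,k$, these inequalities force $\e_k/2\le s\le11\e_k$. That holds for at most five values of $k$. For $\|\theta\|\le1$, Markov's inequality gives $\PP(|\theta_{l,j_l}|>\e_l^2/2)\le4\e_l^2$. Hence $\sum_k\PP(H_{kk}\ne0)$ is bounded, uniformly in $m$ and $\|\theta\|\le1$.

The second derivative of $\theta\mapsto\E G(x)$ in a unit direction $h$ is therefore at most
\[
2\sum_k\E\big[H_{kk}(\e_k\ip{e_0}h-h_{k,j_k})^2\big]\le4\|\varphi\|_\infty\sum_k\Big(\PP(H_{kk}\ne0)+\frac1{\e_k^2N_k}\Big)\le C_0,
\]
with $C_0$ independent of $m$. This function of $\theta$ vanishes near $0$. Letting $m\to\infty$, we find that $\frac{C_0}2\|\theta\|^2-\E r(\theta,Z)$ is convex and nonnegative on the unit ball. Define
\[
\Psi(\theta)=\frac{C_0+1}2\|\theta\|^2-\E r(\theta,Z)\quad\text{for }\|\theta\|\le1,
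\]
and $\Psi=\infty$ elsewhere. Then Assumptions A--C hold, and $F_0=\frac{C_0+1}2\|\cdot\|^2$ on the unit ball.

It remains to show that \eqref{eq:L} fails. Take $n=4^k$ with $k\ge4$, and $t=3e_0$. For $u\perp e_0$, with $\beta_l=2^{k-l}$,
\[
n\,r(\e t+\e^2u,z)=\sup_l(3\beta_l-\beta_l^2U_l-u_{l,j_l})_+.
\]
At $u=0$ this is at least $1$, while the terms with $|l-k|>3$ are at most $3/16$. So the vector $u=\frac17\sum_{|l-k|\le3}e_{l,j_l}$ lowers it by $1/7$. Since $\|u\|^2=1/7$, we get $D_n^1(t,z)\ge1/14$ for every $z$. Theorem \ref{thm:main} completes the proof.\qed

\end{document}
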